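# Optimal rates for semiparametric survival analysis under label shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a source population $\mathcal P$, from which $n_1$ censored event times and their covariates are sampled, and a target population $\mathcal Q$, from which only $n_2$ covariate vectors are sampled. The two populations share the law of the covariates given the event time. We determine how well survival in $\mathcal Q$ can be learned when $\mathcal Q$ follows the Cox model with an unspecified cumulative baseline hazard of smoothness $s$. For the regression coefficient $\beta$, the survival probability and the restricted mean, we find the optimal rate as an explicit function of $n_1$, $n_2$ and $\|\beta\|$. The upper and lower bounds match up to constants, and one confidence set, valid in finite samples, attains all three rates. At each fixed parameter value, $\beta$ can be estimated at the rate $n_1^{-1/2}$, even with no target data. Its minimax rate, however, is

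$$n_1^{-(2s+1)/(4s+4)}+\min(n_1^{-1/4},n_2^{-1/2}).$$

The same rates hold for a large class of transformation models when $n_2\ge n_1$. We also find the optimal rates when label shift is only approximate, and when some target subjects are followed up. The parametric rate is not restored uniformly unless the number followed up is of the order of $n_1$.

## 1 Introduction

A survival model fitted in one population is often needed in another, where patients have been enrolled but not yet followed. Transfer from a source population $\mathcal P$ to a target population $\mathcal Q$ requires an assumption that links them. Covariate shift keeps the law of the event time $T$ given the covariate $Z$ fixed. Label shift, which we study, keeps the law of $Z$ given $T$ fixed and lets the law of $T$ change freely.

Zong, Ma and Van Keilegom (2025) brought label shift into survival analysis. From $n_1$ censored source observations and $n_2$ target covariate vectors, they estimate a parametric model for $T$ given $Z$ in $\mathcal Q$ at the rate $\min(n_1,n_2)^{-1/2}$. Since no event time is seen in $\mathcal Q$, one must ask how much of this precision comes from the data and how much from the parametric baseline. Two of their observations suggest that the answer is delicate. The baseline parameter has a large standard error in their liver transplant study, and their revised paper notes that it is not identified when the regression coefficient vanishes.

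We answer this question for the Cox model with an unspecified baseline. Write $\beta$ for the coefficient, $b=\|\beta\|$ for its size, $\Lambda$ for the cumulative baseline hazard, and $v=\beta^\top z$. Up to a function of $t$, the log density of $Z$ given $T=t$, relative to the target covariate law, is

$$v-\Lambda(t)e^{v}=-\Lambda(t)+\{1-\Lambda(t)\}v-\tfrac12\Lambda(t)v^2-\cdots .$$

To first order in $b$, the source therefore reveals only the product $b\{1-\Lambda(t)\}$. It does so only up to an additive constant, because the target covariate law is unknown. Two scalars remain to be found, the scale $b$ and this constant, and the data provide three equations for them.

1. The quadratic term gives the scale, with relative error $A=(n_1b^4)^{-1/2}$.
2. The identity $\Lambda(0)=0$, used through the earliest failures, gives one combination of the two, with relative error $B=(n_1b^2)^{-s/(2s+1)}$.
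3. The unlabelled target sample gives the constant, with relative error $U=(n_2b^2)^{-1/2}$.

Our main theorems show that the data contain nothing more. For example, the restricted mean survival time needs both scalars, hence any two of the three equations, and its optimal rate is the median of $A$, $B$ and $U$.

Hazard ratios are hardest to estimate when they are moderately weak. For a bounded baseline hazard ($s=1$) their minimax rate is $n_1^{-3/8}$, even if the target covariate law is known and the source is uncensored. On the other hand, when $b$ is bounded away from zero, neither the hazard ratios nor the survival probabilities need the target sample at all.

Section 2 reviews related work. Section 3 gives the model, the confidence set, the optimal rates and two extensions. Section 4 is a discussion, and all proofs are in the Appendix.

## 2 Literature Review

For uncensored outcomes, label shift is usually handled by estimating the ratio of the two label distributions (Lipton et al., 2018). With a continuous label this is an ill-posed problem, which Kim et al. (2024) regularize and Lee et al. (2025) circumvent. Maity et al. (2022) give minimax rates for classification.

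The closest work after Zong et al. (2025) is Jin, Yu and Zheng (2026), who fit semiparametric transformation models for competing risks by a spline likelihood. At a fixed parameter with nonzero coefficients they obtain the $L_2$ rate $(n_0/\log n_0)^{-s/(2s+1)}$, where $n_0=\min(n_1,n_2)$. For comparable sample sizes they also prove root-$n$ asymptotic normality of the coefficients. We are not aware of earlier lower bounds or uniformly valid inference for this problem. For a single event type, we show that the root-$n$ rate cannot be uniform, remove the logarithm in pointwise estimation, and obtain the exact role of each sample size.

A label-shifted sample is also a response-biased sample. Likelihoods that condition on the response go back to Chen (2001) and Tang et al. (2003), and Liang and Qin (2000) eliminate the covariate law by pairing observations. Chen et al. (2014) note that uncensored cases form a response-biased sample, and estimate the direction of $\beta$ by rank correlation. Here the difficulty lies in the length of $\beta$ and in the baseline. As with current status data (Huang, 1996), the likelihood involves $\Lambda$ but not its derivative. Information carried by very short durations also appears in mixed proportional hazards models (Ridder and Woutersen, 2003).

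Small coefficients are a case of weak identification (Andrews and Cheng, 2012); Bücker (2026) studies a related phenomenon for nonignorable missingness. We borrow three general ideas: inverting tests to obtain confidence sets that survive weak identification (Stock and Wright, 2000), bounding sums of residuals over intervals (Davies and Kovac, 2001), and comparing a procedure with the hardest two-point problem at each parameter (Donoho and Liu, 1991; Cai and Low, 2004).

## 3 Methodology

### 3.1 Model and conditions

Let $Z\in\mathcal Z=[-1,1]^d$, and scale time so that $[0,1]$ is the period of interest. From $\mathcal P$ we observe $n_1$ independent copies of $(X,\Delta,Z)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$. We assume that $C$ is independent of $Z$ given $T$, so censoring may depend arbitrarily on the event time. From $\mathcal Q$ we independently observe $n_2\ge0$ covariate vectors, with law $Q$ and empirical law $\widehat Q$.

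In $\mathcal Q$ the conditional survival function is

$$S(t\mid z)=G\{\Lambda(t)e^{\beta^\top z}\},$$

where $\Lambda$ is continuous and nondecreasing, with $\Lambda(0)=0$ and $\Lambda(\infty)=\infty$. The survival function $G$ is known. Its density $g$ is positive and infinitely differentiable on $[0,\infty)$, and

$$y(x)=-xg'(x)/g(x)\quad\text{satisfies}\quad y'>0\text{ on }[0,\infty).$$

The Cox model has $G(x)=e^{-x}$ and $y(x)=x$. The models $G(x)=(1+\kappa x)^{-1/\kappa}$, $\kappa>0$, which include proportional odds, also qualify.

Put $\theta=(\beta,\Lambda,Q)$. By Bayes' rule, the law of $Z$ given $T=t$ in $\mathcal Q$ is

$$F_t(dz)\propto\exp[\ell\{\Lambda(t),\beta^\top z\}]\,Q(dz),\qquad \ell(x,v)=v+\log g(xe^v).\tag{3.1}$$

Label shift means that $F_t$ is also the law of $Z$ given $T=t$ in $\mathcal P$.

Fix $s\ge1$ and $L\ge4$. Let $s_0$ be the largest integer smaller than $s$. The Hölder norm $\|f\|_s$ on $[0,1]$ is the sum of $\|f^{(j)}\|_\infty$ over $0\le j\le s_0$ and the $(s-s_0)$-Hölder constant of $f^{(s_0)}$. Fix a probability measure $\nu$ on $\mathcal Z$ whose support contains a product $E_1\times\cdots\times E_d$, where each $E_j$ has at least two points. Suppose that $J=\{j:|E_j|\ge3\}$ is not empty.

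- **A1.** $\|\beta\|\le L$, $\|\Lambda\|_s\le L$, and $\Lambda'\ge1/L$ almost everywhere on $[0,1]$.
- **A2.** $Q\ge\nu/L$ and $\|\beta\|\le L\max_{j\in J}|\beta_j|$.
- **A3.** In $\mathcal P$, $\mathrm{pr}(X\in I,\Delta=1)\ge|I|/L$ for every interval $I\subset[0,1]$.

Let $\Theta(L)$ be the set of $\theta$ satisfying A1 and A2. The lower bounds use two further conditions, with a constant $L_1$.

- **A4.** In $\mathcal P$, the density of $T$ is at most $L_1$ on $[0,1]$, and $\Lambda(T)\le L_1$ almost surely. In the Cox model the latter may be weakened to $E\{\Lambda(T)^2\}\le L_1$.
- **A5.** $|\Gamma|\ge1/L_1$, where $\Gamma=\int_0^1\{g(1-y)/y'\}(\Lambda(t))\,dt$.

**Remark 3.1.** Condition A2 allows continuous and categorical covariates, provided that some covariate with three or more values carries part of the effect. Something of this kind is needed. With a single binary covariate in the Cox model, a change of $\beta$ in (3.1) is offset exactly by rescaling $\Lambda$ and changing $Q$. Condition A3 requires no follow-up after time one and no smoothness of the source law of $T$. Condition A5 is a nondegeneracy condition used only for the restricted mean. In the Cox model with $\Lambda(t)=\lambda t$ we have $\Gamma=e^{-\lambda}$.

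Fix $t_0\in(0,1)$ and $\alpha\in(0,1/5)$. We study three quantities: $\beta$, the survival probability $S(t_0\mid\cdot)$, and the restricted mean $\zeta(\cdot)=\int_0^1S(t\mid\cdot)\,dt$. Errors in the last two are measured in the supremum norm over $\mathcal Z$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $s,L,L_1,d,g,\nu,t_0$ and $\alpha$.

### 3.2 A confidence set

For a signed measure $\mu$ on $\mathcal Z$, define the Hilbert norm

$$\|\mu\|_*^2=3^{-d}\int_{[-1,2]^d}\mu(\{z:z\le u\})^2\,du .$$

Among the source subjects observed to fail in $[0,1]$, let $i(t)$ be the one whose failure time is closest to $t$, with ties broken by index. For an interval $I\subset[0,1]$, let $w_i$ be the length of $\{t\in I:i(t)=i\}$, and put $W_I^2=\sum_iw_i^2$. With $\delta_z$ the point mass at $z$, define

$$R_I(\theta)=W_I^{-1}\sup_{x\in I}\Big\|\int_{I\cap[0,x]}\big(\delta_{Z_{i(t)}}-F_{X_{i(t)}}\big)\,dt\Big\|_* .$$

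Let $I(t,h)=[t(1-h),\,t(1-h)+h]$, an interval of length $h$ containing $t$. Let $h_\theta$ be the largest power of two not exceeding $\min\{1,(n_1\|\beta\|^2)^{-1/(2s+1)}\}$, and let $c_\alpha=\{2\log(8/\alpha)\}^{1/2}$.

The confidence set $\mathcal C$ consists of all $\theta\in\Theta(L)$ such that

$$\sqrt{n_2}\,\|\widehat Q-Q\|_*\le c_\alpha,\qquad R_I(\theta)\le c_\alpha\ \text{ for } I=[0,1],\ I(0,h_\theta),\ I(t_0,h_\theta).\tag{3.2}$$

A constraint is dropped when there are no data to compute it. Each candidate $\theta$ supplies its own bandwidth, so the true size of $\beta$ need not be known.

### 3.3 Optimal rates

With $b=\|\beta\|$ and $1/0=\infty$, let

$$A=(n_1b^4)^{-1/2},\qquad B=(n_1b^2)^{-s/(2s+1)},\qquad U=(n_2b^2)^{-1/2},$$

and define

$$\begin{aligned}
r_\beta&=n_1^{-1/2}+b\min\{1,\ A,\ \max(B,U)\},\\
r_S&=\min[1,\ \max\{B,\min(A,U)\}],\\
r_\zeta&=\min\{1,\ \mathrm{median}(A,B,U)\}.
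\end{aligned}\tag{3.3}$$

In Theorems 3.1–3.3 and Corollary 3.1, either the model is the Cox model and $n_2\ge0$ is arbitrary, or $G$ is general and $n_2\ge n_1$.

**Theorem 3.1 (Upper bounds).** *For all $\theta\in\Theta(L)$ and all sample sizes, $\mathrm{pr}(\theta\in\mathcal C)\ge1-\alpha$. There are constants $K$ and $n_*$ such that, under A3 and for $n_1\ge n_*$, the following holds with probability at least $1-2\alpha$: the set $\mathcal C$ contains $\theta$, and every $\tilde\theta\in\mathcal C$ satisfies*

$$\|\tilde\beta-\beta\|\le Kr_\beta,\qquad\|\tilde S(t_0\mid\cdot)-S(t_0\mid\cdot)\|_\infty\le Kr_S,\qquad\|\tilde\zeta-\zeta\|_\infty\le Kr_\zeta .$$

Any element of $\mathcal C$ is thus an estimator with these rates. The next theorem shows that they are optimal at each parameter value, and not only in the worst case.

**Theorem 3.2 (Lower bounds).** *There is a constant $K$ with the following property. Let $\theta\in\Theta(L/2)$ and assume A4, and for $\zeta$ also A5. For each of the three quantities, with $r$ its rate in (3.3), there is $\tilde\theta\in\Theta(L)$ such that:*

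1. *the values of the quantity at $\theta$ and $\tilde\theta$ differ by at least $r/K$;*
2. *with the same source law of $(T,C)$, the two laws of the data are within $\alpha$ in total variation, even if no event time is censored.*

*Consequently, any confidence set for that quantity with coverage $1-\alpha$ over $\Theta(L)$ has diameter at least $r/K$, with probability at least $1-3\alpha$ under $\theta$.*

Define the minimax rate for $\beta$ as the infimum of all $r$ for which some estimator has error at most $r$ with probability at least $1-2\alpha$, uniformly under A1–A3.

**Corollary 3.1.** *For $n_1\ge n_*$, the minimax rate for $\beta$ is of order*

$$n_1^{-(2s+1)/(4s+4)}+\min(n_1^{-1/4},n_2^{-1/2}).$$

*The first term is a lower bound for every $G$, even if $Q$ and the source law of $T$ are known and there is no censoring.*

Table 1 lists some special cases.

*Table 1. Optimal rates in the Cox model with $s=1$.*

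| | $n_2=0$ | $n_2\ge n_1$ |
|---|---|---|
| $\beta$, fixed $b$ | $n_1^{-1/2}$ | $n_1^{-1/2}$ |
| $\beta$, worst case over $b$ | $n_1^{-1/4}$ | $n_1^{-3/8}$ |
| Survival probability, fixed $b>0$ | $n_1^{-1/3}$ | $n_1^{-1/3}$ |
| Restricted mean, fixed $b>0$ | $n_1^{-1/3}$ | $n_1^{-1/2}$ |
| Survival is consistently estimable if and only if | $b\gg n_1^{-1/4}$ | $b\gg n_1^{-1/2}$ |

**Remark 3.2.** The smaller of the two sample sizes does not govern the problem. In the Cox model, $n_2$ of order $n_1^{(2s+1)/(2s+2)}$ already gives the same minimax rate for $\beta$ as knowing $Q$. The least favourable effect size is then $b\asymp n_1^{-1/(4s+4)}$, which decreases very slowly. The liver transplant study of Zong et al. (2025) has $n_1=4509$, so $n_1^{-1/8}\approx0.35$, and its fitted coefficients are at most $0.32$ in absolute value. This comparison ignores constants and the scaling of the covariates, but it suggests that the regime is of practical relevance.

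### 3.4 Two extensions

Label shift will rarely hold exactly. Suppose that, for almost every $t$, the source law of $Z$ given $T=t$ is within a known total variation distance $\eta\in[0,1]$ of $F_t$. In (3.2), replace the bound on $R_I$ by $c_\alpha+\eta|I|/W_I$.

**Theorem 3.3 (Approximate label shift).** *Theorems 3.1 and 3.2 remain true when $A$, $B$ and the term $n_1^{-1/2}$ in (3.3) are replaced by*

$$A+\eta/b^2,\qquad B+\eta/b,\qquad n_1^{-1/2}+\eta .$$

*For the lower bounds we assume $\Lambda(T)\le L_1$ in A4.*

With unlimited source data, the survival error in the Cox model is therefore $\min(1,\eta/b)$ when $Q$ is known, and $\min(1,\eta/b^2)$ when there is no target sample. Unlabelled data reduce the sensitivity to the assumption by the factor $b$.

One may also try to repair the loss by following a few target patients. Suppose that we observe $(Z,\min(T,1))$ for $n_3$ further independent subjects from $\mathcal Q$, where $1\le n_3\le\min(n_1,n_2)$.

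**Theorem 3.4 (Some target labels).** *In the Cox model, Theorems 3.1 and 3.2 remain true, with the confidence set given in Appendix D, when the cap $1$ and the term $B$ in (3.3) are replaced by*

$$D=n_3^{-1/2},\qquad B_*=\min\{B,\ (n_1n_3b^2)^{-1/4}\}.$$

*For $n_2\ge n_1$, the minimax rate for $\beta$ is of order*

$$\min\{n_1^{-(2s+1)/(4s+4)},\ n_1^{-1/3}n_3^{-1/6}\}.$$

*In particular, it is of order $n_1^{-1/2}$ only if $n_3\asymp n_1$.*

## 4 Discussion

Under label shift, the information about target survival comes from the strength of the covariate effects. Formula (3.3) makes this quantitative. For the restricted mean, the two samples give the same rate as a direct follow-up study of $\mathrm{median}\{n_1b^4,(n_1b^2)^{2s/(2s+1)},n_2b^2\}$ target patients. A parametric analysis that reports more precision than this obtains it from the assumed form of the baseline.

The results have limits. They give rates and not constants, for fixed $d$, and the confidence set requires $s$, $L$ and $\nu$ to be specified. Computing it involves a nonconvex search, and we give neither an algorithm nor numerical experiments. For models other than Cox's, matching bounds are proved only when $n_2\ge n_1$. Upper bounds under general covariate-dependent censoring, and for competing risks, are not addressed.

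## Appendix A. Technical Lemmas

Let $\theta,\tilde\theta\in\Theta(L)$. A tilde marks quantities belonging to $\tilde\theta$. Write $\omega=\beta/b$ when $b>0$, $\varepsilon_\beta=\|\beta-\tilde\beta\|$, and $\mu\phi=\int\phi\,d\mu$.

Let $\|\mu\|_\circ$ be the supremum of $|\mu\phi|$ over functions $\phi$ on $[-1,2]^d$ whose partial derivatives of order at most $d$ are continuous and bounded by one. Multiply such a $\phi$ by a smooth cutoff that equals one on $\mathcal Z$ and vanishes when some $z_j=2$. The product $\bar\phi$ satisfies $\bar\phi(z)=(-1)^d\int_{u\ge z}\partial_1\cdots\partial_d\bar\phi(u)\,du$. Fubini's theorem and the Cauchy–Schwarz inequality then give $\|\mu\|_\circ\lesssim\|\mu\|_*$.

Let $\Phi_x$ be the probability measure proportional to $e^{\ell(x,\beta^\top z)}Q(dz)$, so that $F_t=\Phi_{\Lambda(t)}$. On compact sets, $-\partial_x\partial_v\ell=e^vy'(xe^v)\gtrsim1$. If a probability measure satisfies $\mu\gtrsim\nu$, then $\mathrm{var}_\mu\phi\gtrsim\mathrm{var}_\nu\phi$ for every $\phi$. Also $\mathrm{var}_\nu(Z)$ is positive definite. Writing a covariance in terms of two independent copies, we obtain

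$$-\mathrm{cov}_\mu\{\omega^\top Z,\ m(\beta^\top Z)\}\gtrsim b\qquad\text{whenever }-m'\gtrsim1.\tag{A.1}$$

**Lemma A.1.** *(a) Uniformly in $z$, the map $t\mapsto(dF_t/dQ)(z)-1$ has norm $\|\cdot\|_s\lesssim b$. (b) $\|\int_0^1(t-\frac12)F_t\,dt\|_\circ\asymp b$.*

*Proof.* The density $d\Phi_x/dQ$ is smooth in $(x,\beta)$, with derivatives bounded uniformly in $Q$, and it equals one at $\beta=0$. Hence $d\Phi_x/dQ-1$ and its $x$-derivatives are $O(b)$. Composition with $\Lambda$ gives (a), and (a) gives the upper bound in (b).

The $x$-derivative of $\Phi_x(\omega^\top z)$ is $\mathrm{cov}_{\Phi_x}\{\omega^\top Z,\partial_x\ell(x,\beta^\top Z)\}$. By (A.1) and A1, the map $t\mapsto F_t(\omega^\top z)$ therefore decreases with slope of size $\gtrsim b$. This gives the lower bound. ∎

**Lemma A.2.** *(a) For $b>0$ let $V_\beta(z)=(e^{\beta^\top z}-1-\beta^\top z)/b^2$. The smallest eigenvalue of the covariance matrix of $(Z,V_\beta(Z))$ under $\nu$ is $\gtrsim1$.*

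*(b) For $\lambda,\tilde\lambda\asymp1$ put*

$$H(z)=\lambda e^{\beta^\top z}-\tilde\lambda e^{\tilde\beta^\top z},\qquad N=\|\lambda\beta-\tilde\lambda\tilde\beta\|+b\varepsilon_\beta .$$

*The derivatives of $H$ of orders $1,\dots,d+1$ are $O(N)$ on $[-1,2]^d$, and $\mathrm{var}_\nu H\gtrsim N^2$.*

*Proof.* (a) We have $V_\beta(z)=(\omega^\top z)^2\int_0^1(1-a)e^{ab\omega^\top z}da$. This is continuous on the compact set of $(b,\omega)$ with $0\le b\le L$, $\|\omega\|=1$ and $\max_{j\in J}|\omega_j|\ge1/L$. It suffices to prove nonsingularity at each point of this set.

Suppose that $c_1^\top z+c_2V_\beta(z)$ is constant on the support of $\nu$. For some $j\in J$, $V_\beta$ is strictly convex in $z_j$, so three collinear support points force $c_2=0$. Then $c_1=0$.

(b) The bound on the derivatives follows from

$$\nabla H=(\lambda\beta-\tilde\lambda\tilde\beta)e^{\tilde\beta^\top z}+\lambda\beta\,(e^{\beta^\top z}-e^{\tilde\beta^\top z}).\tag{A.2}$$

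Suppose that $\mathrm{var}_\nu H/N^2\to0$ along a sequence of parameters. By the Arzelà–Ascoli theorem, pass to a subsequence along which $(H-\nu H)/N\to H_\infty$ in $C^1$. We may also assume that $\tilde\beta\to\tilde\beta_\infty$, that $(\lambda\beta-\tilde\lambda\tilde\beta)/N\to c$, and that $|\beta_j|\ge b/L$ for one fixed $j\in J$. The limit $H_\infty$ vanishes on $E_1\times\cdots\times E_d$.

The functions

$$\varphi(z)=e^{-\tilde\beta^\top z}\partial_jH(z)/N=\{\lambda\beta_je^{(\beta-\tilde\beta)^\top z}-\tilde\lambda\tilde\beta_j\}/N$$

are monotone in $z_j$, and so is their limit $\varphi_\infty$. Fix three points of $E_j$. On each line through the product set in direction $j$, Rolle's theorem gives a zero of $\varphi_\infty$ on either side of the middle point. By monotonicity, $\varphi_\infty$ vanishes on a segment around that point. Hence the differences of zeros of $\varphi_\infty$ span $\mathbb R^d$.

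For any two zeros $z,z'$, the convergence $\varphi(z)-\varphi(z')\to0$ implies $b\,(\beta-\tilde\beta)^\top(z-z')/N\to0$. Therefore $b\varepsilon_\beta/N\to0$. It follows that $\|c\|=1$ and, by (A.2), that $\nabla H_\infty=c\,e^{\tilde\beta_\infty^\top z}$. So $H_\infty$ is strictly monotone in some coordinate, which contradicts its vanishing on the product set. ∎

Call a function $\psi(t,z)$ on $[0,1]\times[-1,2]^d$ *regular* if its $z$-derivatives of orders $0,\dots,d$ are continuous, bounded and Lipschitz in $t$, with bounds $\lesssim1$. Regularity is preserved by products, by composition with smooth functions, and by averaging over $t$ or $z$. Define

$$\varepsilon_1=\sup_{x\in[0,1]}\Big\|\int_0^x(F_t-\tilde F_t)\,dt\Big\|_\circ,\qquad\varepsilon_2=\|Q-\tilde Q\|_\circ,\qquad e(t)=\|F_t-\tilde F_t\|_\circ .$$

The next lemma passes from these weak distances between measures to differences of log densities.

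**Lemma A.3.** *Let $(\mu,\tilde\mu)$ be one of $(Q,\tilde Q)$, $(F_0,\tilde F_0)$ and $(\int_0^1F_t\,dt,\int_0^1\tilde F_t\,dt)$. Let $k=\log(dF_t/d\mu)$ and $\tilde k=\log(d\tilde F_t/d\tilde\mu)$, in the smooth versions given by (3.1). For regular $\psi$ put $\Pi(t)=\mu\{\psi(k-\tilde k)(t,\cdot)\}$. Then*

$$|\Pi(t)|\lesssim e(t)+\|\mu-\tilde\mu\|_\circ,\qquad\Big|\int_0^1\Pi(t)\,dt\Big|\lesssim\varepsilon_1+\|\mu-\tilde\mu\|_\circ .$$

*Proof.* The functions $k$, $\tilde k$ and $\varphi=1/\int_0^1e^{\tilde k+a(k-\tilde k)}da$ are regular, and $k-\tilde k=\varphi\,(e^k-e^{\tilde k})$. Thus, as measures,

$$\psi(k-\tilde k)\,\mu=\psi\varphi\,(F_t-\tilde F_t)+\psi\varphi e^{\tilde k}\,(\tilde\mu-\mu).$$

This gives the first bound. For the second, integrate the first term by parts in $t$, using that $\psi\varphi$ and its $z$-derivatives are Lipschitz in $t$. ∎

In all three cases $\mu\gtrsim\nu$, and $\|\mu-\tilde\mu\|_\circ$ is at most $\varepsilon_2$, $e(0)$ and $\varepsilon_1$, respectively.

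**Lemma A.4.** *In (a)–(c), suppose that $\tilde b\asymp b>0$.*

*(a) $\varepsilon_\beta\lesssim e(0)+\varepsilon_2$.*

*(b) Let $\varepsilon_0=\varepsilon_\beta+\min\{e(0),\varepsilon_2\}$, and let $\gamma$ be bounded and Lipschitz with bounds $\lesssim1$. Then*

$$b\,|\Lambda(t)-\tilde\Lambda(t)|\lesssim e(t)+\varepsilon_0,\qquad b\,\Big|\int_0^1\gamma\,(\Lambda-\tilde\Lambda)\,dt\Big|\lesssim\varepsilon_1+\varepsilon_0 .$$

*(c) $b\varepsilon_\beta\lesssim\varepsilon_1+\varepsilon_2$.*

*(d) In the Cox model, let $\lambda=\int_0^1(t-\frac12)\Lambda(t)\,dt$. Then $\|\lambda\beta-\tilde\lambda\tilde\beta\|+b\varepsilon_\beta\lesssim\varepsilon_1$.*

*Proof.* Each part applies Lemma A.3 with a function $\psi$ satisfying $\mu\psi(t,\cdot)=0$. Terms of $k-\tilde k$ that depend only on $t$ can then be ignored.

(a) Take $\mu=Q$ and $t=0$, where $k-\tilde k=(\beta-\tilde\beta)^\top z$. Use the coordinates of $\psi=z-\mu z$.

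(b) Take $\mu=Q$ or $\mu=F_0$. In both cases

$$k-\tilde k=(\Lambda-\tilde\Lambda)(t)\,m(t,\beta^\top z)+O(\varepsilon_\beta),\qquad m(t,v)=\int_0^1\partial_x\ell\{\tilde\Lambda(t)+a(\Lambda-\tilde\Lambda)(t),v\}\,da .$$

Let $\kappa(t)=-b^{-1}\mathrm{cov}_\mu\{\omega^\top Z,m(t,\beta^\top Z)\}$. By (A.1), $\kappa\gtrsim1$. It is bounded and Lipschitz because

$$b^{-1}\{m(t,\beta^\top z)-m(t,0)\}=\omega^\top z\int_0^1\partial_vm(t,a\beta^\top z)\,da .$$

So $\psi=\gamma(t)\,\omega^\top(z-\mu z)/\kappa(t)$ is regular, and $\Pi=-b\gamma(\Lambda-\tilde\Lambda)+O(\varepsilon_\beta)$. Lemma A.3 gives both claims, the first with $\gamma=1$.

(c) Take $\mu=Q$. By Taylor's formula, $m(t,\beta^\top z)=m(t,0)+\partial_vm(t,0)\beta^\top z+b^2V_t(z)$, where

$$V_t(z)=(\omega^\top z)^2\int_0^1(1-a)\,\partial_v^2m(t,a\beta^\top z)\,da$$

is regular. Since $\partial_x\ell(0,v)=-y'(0)e^v$, we have $V_t=-y'(0)V_\beta+O(t)$. By Lemma A.2(a), the covariance matrix $\Sigma_t$ of $(Z,V_t(Z))$ under $Q$ has a bounded inverse for $t\le\tau$, if the constant $\tau$ is small.

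Next, $\partial_v\ell(x,v)=1-y(xe^v)$, and $y(xe^v)-y(x)=O(x|v|)$. As $\tilde b\lesssim b$,

$$\ell\{\tilde\Lambda(t),\beta^\top z\}-\ell\{\tilde\Lambda(t),\tilde\beta^\top z\}=[1-y\{\tilde\Lambda(t)\}](\beta-\tilde\beta)^\top z+O(tb\varepsilon_\beta).$$

Hence $k-\tilde k=c_1^\top z+c_2V_t(z)+O(tb\varepsilon_\beta)$, with

$$c_1=\{1-y(\tilde\Lambda)\}(\beta-\tilde\beta)+(\Lambda-\tilde\Lambda)\,\partial_vm(t,0)\,\beta,\qquad c_2=(\Lambda-\tilde\Lambda)\,b^2 .$$

The difference $\Lambda-\tilde\Lambda$ cancels in the combination

$$bc_1-\partial_vm(t,0)\,\omega\,c_2=b\{1-y(\tilde\Lambda)\}(\beta-\tilde\beta).$$

Let $(\psi_1,\psi_2)$ be $\Sigma_t^{-1}$ applied to the $Q$-centred vector $(z,V_t(z))$. Integrating it against $k-\tilde k$ returns $(c_1,c_2)+O(tb\varepsilon_\beta)$. The coordinates of $\psi=(\tau-t)_+\{b\psi_1-\partial_vm(t,0)\,\omega\,\psi_2\}$ are regular, and

$$\int_0^1\Pi(t)\,dt=\tfrac12\tau^2\{b(\beta-\tilde\beta)+O(\tau b\varepsilon_\beta)\}.$$

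The constant in the last term does not depend on $\tau$. Fixing $\tau$ small enough proves (c).

(d) Take $\mu=\int_0^1F_t\,dt$. Then $k-\tilde k=-\Lambda(t)e^{\beta^\top z}+\tilde\Lambda(t)e^{\tilde\beta^\top z}$, up to a function of $t$ and a function of $z$. By A1, $\lambda,\tilde\lambda\asymp1$. We may assume that $N>0$ in Lemma A.2(b). Then $\psi=(t-\frac12)(H-\mu H)/N$ is regular and removes both additive terms. We obtain

$$N\lesssim\mathrm{var}_\mu(H)/N=\Big|\int_0^1\Pi(t)\,dt\Big|\lesssim\varepsilon_1 .\qquad∎$$

## Appendix B. Proof of Theorem 3.1

We use Theorem 3.5 of Pinelis (1994). If $(M_j)$ is a martingale in a separable Hilbert space, started at zero, whose increments have norms at most $w_j$, then

$$\mathrm{pr}\Big\{\max_j\|M_j\|\ge c\,\Big(\sum_jw_j^2\Big)^{1/2}\Big\}\le2e^{-c^2/2}.$$

**Step 1: coverage.** Given all the pairs $(X_i,\Delta_i)$, the covariates of the uncensored subjects are independent with laws $F_{X_i}$. Also $\|\delta_{Z_i}-F_{X_i}\|_*\le1$. The integral in $R_I(\theta)$ interpolates linearly between the partial sums of $w_i(\delta_{Z_i}-F_{X_i})$, taken in time order. Hence

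$$\mathrm{pr}\{R_I(\theta)>c\}\le2e^{-c^2/2}\tag{B.1}$$

for every fixed $I$. The same bound holds for $\sqrt{n_2}\|\widehat Q-Q\|_*$. Each of the four constraints in (3.2) therefore fails with probability at most $\alpha/4$.

**Step 2: the failure times.** By A3, an interval of length $u$ in $[0,1]$ contains no observed failure with probability at most $e^{-n_1u/L}$. Let $\mathcal E$ be the event that some failure is observed in $[0,1]$.

If $i(t)=i(t')$, then one of the two open halves of the interval between $t$ and $t'$ contains no observed failure. Since $W_I^2$ is the area of $\{(t,t')\in I^2:i(t)=i(t')\}$, we get

$$E(W_I^2;\mathcal E)\le8L|I|/n_1,\qquad E\Big(\int_I|X_{i(t)}-t|\,dt;\mathcal E\Big)\le L|I|/n_1 .$$

By Lemma A.1(a), $F_t$ and $\tilde F_t$ are Lipschitz in $t$. Now combine Markov's inequality, (B.1) and the triangle inequality. For any fixed $I$ and $\alpha'>0$, on $\mathcal E$ and outside an event of probability $\alpha'$, every $\tilde\theta\in\Theta(L)$ with $R_I(\tilde\theta)\le c_\alpha$ satisfies

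$$\sup_{x\in I}\Big\|\int_{I\cap[0,x]}(F_t-\tilde F_t)\,dt\Big\|_\circ\le K(\alpha')\,(|I|/n_1)^{1/2}.\tag{B.2}$$

**Step 3: the size of $\beta$.** Choose $n_*$ so that $e^{-n_*/L}\le\alpha/2$. Work on $\mathcal E\cap\{\theta\in\mathcal C\}$, and use (B.2) with $I=[0,1]$ and $\alpha'=\alpha/4$. For every $\tilde\theta\in\mathcal C$,

$$\varepsilon_1\lesssim n_1^{-1/2}=b^2A,\qquad\varepsilon_2\lesssim n_2^{-1/2}=bU .$$

Lemma A.1(b) and integration by parts give $\tilde b\lesssim b+n_1^{-1/2}$ and $b\lesssim\tilde b+n_1^{-1/2}$.

Let $M\ge1$ be a large constant. If $b\le Mn_1^{-1/2}$, then $\varepsilon_\beta\lesssim n_1^{-1/2}$ and $r_S\asymp r_\zeta\asymp1$, and the theorem follows. From now on $b>Mn_1^{-1/2}$. Then $\tilde b\asymp b$, and so $h_{\tilde\theta}\asymp(n_1b^2)^{-1/(2s+1)}$.

**Step 4: local bounds.** Only a bounded number of powers of two, determined by $\theta$, can occur as $h_{\tilde\theta}$. We apply (B.2) to all the corresponding intervals, at a total cost of $\alpha/4$ in probability.

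Let $t\in\{0,t_0\}$ and $h=h_{\tilde\theta}$. Choose a polynomial $K_0$ with $\int_0^1K_0p=p(t)$ for all polynomials $p$ of degree at most $s_0$. By Lemma A.1(a), the measure $F_t-\tilde F_t$ differs by $O(bh^s)$ in total variation from

$$\int_0^1K_0(a)\,(F-\tilde F)_{t(1-h)+ha}\,da .$$

Integration by parts and (B.2) bound the norm $\|\cdot\|_\circ$ of this integral by $O\{(n_1h)^{-1/2}\}$. Therefore

$$e(0)+e(t_0)\lesssim bh^s+(n_1h)^{-1/2}\asymp bB .$$

**Step 5: conclusion.** Lemma A.4(d) in the Cox model, or Lemma A.4(c) when $n_2\ge n_1$, gives $\varepsilon_\beta\lesssim bA$. Together with part (a) and $\varepsilon_\beta\le b+\tilde b$, this yields

$$\varepsilon_\beta\lesssim b\min\{1,A,\max(B,U)\}.$$

By part (b),

$$|\Lambda(t_0)-\tilde\Lambda(t_0)|\lesssim B+\min\{A,\max(B,U)\}\asymp\max\{B,\min(A,U)\}.$$

This proves the bound for $S$, which is Lipschitz in $(\Lambda(t_0),\beta)$.

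The mean value formula gives $\zeta(z)-\tilde\zeta(z)=\int_0^1\gamma_z(\Lambda-\tilde\Lambda)\,dt+O(\varepsilon_\beta)$, with $\gamma_z$ bounded and Lipschitz uniformly in $z$. By part (b) again,

$$\|\zeta-\tilde\zeta\|_\infty\lesssim(n_1b^2)^{-1/2}+\min(B,U)+\min\{A,\max(B,U)\}.$$

The first term is $\lesssim\min(A,B)$. The larger of the other two is the median of $A$, $B$ and $U$. Finally, the errors in $S$ and $\zeta$ never exceed one. ∎

To obtain a measurable estimator, fix a countable subset of $\Theta(L)$ that is dense in each set $\{h_\theta=h\}$, for uniform convergence of $\Lambda$ on $[0,1]$ and weak convergence of $Q$. Take its first element that satisfies (3.2) with $c_\alpha+1$ in place of $c_\alpha$. The same proof applies.

## Appendix C. Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* Censored data are a randomized function of uncensored data, through a mechanism that does not involve $\theta$. So we may assume that $T$ is observed in the source.

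Let $\mathrm{osc}$ denote the supremum minus the infimum over $z\in\mathcal Z$. If $\tilde\mu\propto e^\xi\mu$, Hoeffding's lemma gives $\mathrm{KL}(\mu,\tilde\mu)\le\mathrm{osc}(\xi)^2/8$. Write $\tilde F_t\propto e^{\xi_t}F_t$ and $\tilde Q\propto e^{\xi_Q}Q$. The divergence between the two laws of the data is at most

$$n_1E\{\mathrm{osc}(\xi_T)^2\}+n_2\,\mathrm{osc}(\xi_Q)^2 .\tag{C.1}$$

By Pinsker's inequality it suffices to make (C.1) small.

For a size $\rho\in(0,1]$ and a small constant $c$, put $\sigma=c^2\rho$ and $h=(c\rho)^{1/s}$. Let $\chi$ be smooth and nondecreasing, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Put $\chi_h(t)=\chi(t/h)$, so that $\|\sigma\chi_h\|_s\lesssim c$. The following three quantities are at most $c^4$ under the stated conditions:

$$n_1\sigma^2b^4\ \text{ if }\rho\le A,\qquad n_1\sigma^2b^2h\ \text{ if }\rho\le B,\qquad n_2\sigma^2b^2\ \text{ if }\rho\le U.\tag{C.2}$$

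We construct five alternatives. Components that are not mentioned stay unchanged, and $v=\beta^\top z$.

**Alternative 1** (any $G$), with $\rho=\min(1,A,B)$. Set

$$\tilde\beta=(1+\sigma)\beta,\qquad y(\tilde\Lambda)=\{y(\Lambda)+\sigma\chi_h\}/(1+\sigma).$$

In the Cox model we use this formula for all $t$. Otherwise we use it while $\Lambda\le\max(L,L_1)$, and keep $\tilde\Lambda-\Lambda$ constant afterwards. The difference $\tilde\Lambda-\Lambda$ is a smooth function of $(\Lambda,\sigma\chi_h,\sigma)$ that vanishes when the last two arguments do. Hence $\|\tilde\Lambda-\Lambda\|_s\lesssim c$.

As a function of $v$, $\xi_t(v)=\ell\{\tilde\Lambda(t),(1+\sigma)v\}-\ell\{\Lambda(t),v\}$ satisfies

$$\xi_t'(0)=(1+\sigma)\{1-y(\tilde\Lambda)\}-\{1-y(\Lambda)\}=\sigma\{1-\chi_h(t)\},\qquad|\xi_t''|\lesssim\sigma\{1+\Lambda(t)\}.$$

Therefore

$$\mathrm{osc}(\xi_t)\lesssim\sigma b\,I(t<h)+\sigma b^2\{1+\Lambda(t)\}.\tag{C.3}$$

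The coefficient moves by $\sigma b$. A first-order expansion gives $\tilde\zeta(0)-\zeta(0)=-\sigma\{\Gamma+O(h+\sigma)\}$. Under A5 this has size $\gtrsim\sigma$ when $c$ is small.

**Alternative 2** (Cox model), with $\rho=\min(1,A,U)$. Set

$$\tilde\beta=(1+\sigma)\beta,\qquad\tilde\Lambda=\Lambda/(1+\sigma),\qquad\xi_Q=-\sigma v .$$

Then $\xi_t=\Lambda(t)\{e^v-e^{(1+\sigma)v}/(1+\sigma)\}$. Its derivative in $v$ is $O\{\Lambda(t)\sigma|v|\}$, so $\mathrm{osc}(\xi_t)\lesssim\sigma b^2\Lambda(t)$. Also $\mathrm{osc}(\xi_Q)\lesssim\sigma b$. The coefficient moves by $\sigma b$, and both $S(t_0\mid0)$ and $\zeta(0)$ move by $\gtrsim\sigma$.

**Alternative 3** (Cox model), with $\rho=\min(1,B,U)$. Set

$$\tilde\Lambda=\Lambda+\sigma\chi_h,\qquad\xi_Q=\sigma e^v .$$

Then $\xi_t=\sigma\{1-\chi_h(t)\}e^v$. Thus $\mathrm{osc}(\xi_t)\lesssim\sigma b\,I(t<h)$ and $\mathrm{osc}(\xi_Q)\lesssim\sigma b$. The value $\zeta(0)$ moves by $\gtrsim\sigma$.

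**Alternative 4** (any $G$), with $\rho=\min(1,B)$. Set $\tilde\Lambda(t)=\Lambda(t)+\sigma\chi_0\{(t-t_0)/h\}$, where $\chi_0$ is smooth, supported in $[-1,1]$, and equal to one at zero. For small $c$ the perturbation is supported in $(0,1)$. Here $\mathrm{osc}(\xi_t)\lesssim\sigma b\,I(|t-t_0|<h)$, and $S(t_0\mid0)$ moves by $\gtrsim\sigma$.

**Alternative 5** (any $G$). Set $\tilde\beta=(b+cn_1^{-1/2})\omega$. If $b=0$, take for $\omega$ a coordinate vector with index in $J$. Then $\mathrm{osc}(\xi_t)\lesssim cn_1^{-1/2}\{1+\Lambda(t)\}$.

In every case $\|\tilde\Lambda-\Lambda\|_s\lesssim c$, $\tilde\Lambda$ is nondecreasing from zero, $\tilde Q\ge Q/2$, and a nonzero $\beta$ keeps its direction. So $\tilde\theta\in\Theta(L)$ for small $c$. By A4 and (C.2), the divergence (C.1) is $O(c^2)$.

In the Cox model, Alternatives 1, 2 and 5 give $r_\beta$, and Alternatives 2 and 4 give $r_S$. Alternatives 1, 2 and 3 give $r_\zeta$, because the median of three numbers is the largest of their pairwise minima.

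If $n_2\ge n_1$, then $\min(1,U)\le\min(1,B)$ and $U\le LA$. The rates reduce, up to constants, to $n_1^{-1/2}+b\min(1,A,B)$, $\min(1,B)$ and $\min(1,A,B)$. Alternatives 1, 4 and 5 give these for every $G$.

Finally, a confidence set with coverage $1-\alpha$ at both $\theta$ and $\tilde\theta$ contains both values with probability at least $1-3\alpha$ under $\theta$. ∎

*Proof of Corollary 3.1.* We have

$$r_\beta-n_1^{-1/2}=\max\{\min(b,bA,bB),\ \min(b,bA,bU)\}.$$

Here $bA=n_1^{-1/2}/b$ decreases in $b$, $bB=b^{1/(2s+1)}n_1^{-s/(2s+1)}$ increases, and $bU=n_2^{-1/2}$ is constant. The first minimum is largest at $b=n_1^{-1/(4s+4)}$, where it equals $n_1^{-(2s+1)/(4s+4)}$. The second is largest at $b=n_1^{-1/4}$, where it equals $\min(n_1^{-1/4},n_2^{-1/2})$. Theorem 3.1 gives the upper bound.

For the lower bound, apply Theorem 3.2 at these two values of $b$. Take $\Lambda(t)=t$, $Q=\nu$, $\beta$ along a coordinate in $J$, and an uncensored source time that is uniform on $[0,1]$. An estimator with error below half the separation, with probability $1-2\alpha$ under both parameters, would force $(1-2\alpha)+(1-3\alpha)\le1$. This is false for $\alpha<1/5$. Alternative 1 changes neither $Q$ nor the source law of $T$, which proves the last claim. ∎

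## Appendix D. Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Replacing the true source conditional law by $F_t$ changes the integral in $R_I$ by at most $\eta|I|$ in norm. So coverage is preserved, and the right side of (B.2) gains a term $O(\eta|I|)$.

Hence $\varepsilon_1\lesssim n_1^{-1/2}+\eta$. In Step 3 we split at $b=M(n_1^{-1/2}+\eta)$, below which both $A+\eta/b^2$ and $B+\eta/b$ are $\gtrsim1$. Step 4 gives $e(0)+e(t_0)\lesssim bB+\eta$. Step 5 is unchanged.

For the lower bounds, let label shift hold exactly under $\theta$, and use Alternatives 1–4 with the enlarged sizes $\rho$. As in (C.3), $\xi_t$ is the sum of at most two parts.

- A local part has oscillation $O(\sigma b)$ and is supported on a time interval of length at most $2h$. When it is present, $\rho\le2B$ or $\rho\le2\eta/b$.
- A quadratic part has oscillation $O(\sigma b^2)$. When it is present, $\rho\le2A$ or $\rho\le2\eta/b^2$.

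Keep each part for which the first inequality holds, and discard the others. Under $\tilde\theta$, define the source conditional law by tilting $F_t$ with the kept parts only. These contribute $O(c^4)$ to (C.1). The discarded parts have oscillation $O(c^2\eta)$, so this law is within $\eta$ of $\tilde F_t$.

In Alternative 5, use the step $c(n_1^{-1/2}+\eta)$, and discard the whole tilt if $\eta>n_1^{-1/2}$. ∎

*Proof of Theorem 3.4.* **The confidence set.** Let $Q_T$ be the target law of $T$ under $\theta$, and let $\widehat Q_T$ be the empirical law of the $n_3$ event times, restricted to $[0,1]$. Let $h^*_\theta$ be the largest power of two not exceeding $\min[1,\{n_3/(n_1\|\beta\|^2)\}^{1/2}]$. Add to (3.2) the constraints on $R_I$ for $I=I(0,h^*_\theta)$ and $I(t_0,h^*_\theta)$. For these two intervals and for $[0,1]$, also require

$$\sup_{x\in I}|(\widehat Q_T-Q_T)(I\cap[0,x])|\le6\{Q_T(I)/(\alpha n_3)\}^{1/2}.\tag{D.1}$$

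The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the tail at $u$ of the Kolmogorov distance of an $n$-sample by $2e^{-2nu^2}$. Condition on the number of events in $I$ and apply it. This shows that the left side of (D.1) has second moment at most $4Q_T(I)/n_3$. With $c_\alpha=\{2\log(18/\alpha)\}^{1/2}$, each of the nine constraints fails with probability at most $\alpha/9$.

**Upper bounds.** Let $\Psi(x)=\int\exp(-xe^{\beta^\top z})\,Q(dz)$, so that $Q_T(t,\infty)=\Psi\{\Lambda(t)\}$. On $[0,L]$, the function $\Psi-\tilde\Psi$ and its derivative are $O(\varepsilon_\beta+\varepsilon_2)$. Moreover,

$$\Psi(\Lambda)-\tilde\Psi(\tilde\Lambda)=-\kappa\,(\Lambda-\tilde\Lambda)+(\Psi-\tilde\Psi)(\tilde\Lambda),\tag{D.2}$$

where $\kappa(t)\asymp1$ is Lipschitz. Since $\varepsilon_2\lesssim D$, (D.1) on $[0,1]$ gives $\|\Lambda-\tilde\Lambda\|_\infty\lesssim D+\varepsilon_\beta$.

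Lemma A.4(d) gives both $b\varepsilon_\beta\lesssim n_1^{-1/2}$ and $\varepsilon_\beta\lesssim n_1^{-1/2}+b\|\Lambda-\tilde\Lambda\|_\infty$. Consequently

$$\varepsilon_\beta\lesssim n_1^{-1/2}+bD,\qquad\|\Lambda-\tilde\Lambda\|_\infty\lesssim D .\tag{D.3}$$

If $n_1b^2\le M^2n_3$, then $A,B_*\gtrsim D$, and (D.3) is the claim. Otherwise $\tilde b\asymp b$ and $\varepsilon_\beta\lesssim bD$.

In the latter case let $h=h^*_{\tilde\theta}$, and let $I$ be one of its two intervals. As in Step 4, only boundedly many intervals can occur. So we may assume that (B.2) holds on each of them, and that $\theta$ satisfies (D.1) on each with a larger constant. Then (D.2) and (D.3) show that $\Lambda-\tilde\Lambda$ varies by $O(h^{1/2}D)$ over $I$. Write

$$F_t-\tilde F_t=\{\Phi_{\Lambda(t)}-\Phi_{\tilde\Lambda(t)}\}+(\Phi-\tilde\Phi)_{\tilde\Lambda(t)} .$$

The first two $x$-derivatives of $\Phi_x$ are $O(b)$, so the first term varies by $O(bh^{1/2}D)$ over $I$ in the norm $\|\cdot\|_\circ$.

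For the second term, note that $\partial_x\Phi_x=-(Y-\Phi_xY)\Phi_x$ with $Y=e^{\beta^\top z}-1$. The functions $Y$ and $Y-\tilde Y$ and their derivatives are $O(b)$ and $O(\varepsilon_\beta)$, respectively, and $\|\Phi_x-\tilde\Phi_x\|_\circ\lesssim\varepsilon_\beta+\varepsilon_2$. Hence $\|\partial_x(\Phi_x-\tilde\Phi_x)\|_\circ\lesssim\varepsilon_\beta+b\varepsilon_2\lesssim bD$, and the second term varies by $O(bhD)$.

By (B.2), the average of $F_t-\tilde F_t$ over $I$ has norm $O\{(n_1h)^{-1/2}\}$. We conclude that

$$e(0)+e(t_0)\lesssim bh^{1/2}D+(n_1h)^{-1/2}\asymp b\,(n_1n_3b^2)^{-1/4}.$$

With Step 4, this gives $e(0)+e(t_0)\lesssim bB_*$. Since $(n_1b^2)^{-1/2}\le B_*$, Step 5 applies with $B_*$ in place of $B$, and (D.3) supplies the cap.

**Lower bounds.** Use the five alternatives with $D$ and $B_*$ in place of $1$ and $B$, and with $h=\max\{(c\rho)^{1/s},\,cn_3\rho^2\}$. This $h$ is small because $\rho\le D$, and $n_1\sigma^2b^2h\le c^4$ whenever $\rho\le B_*$. So (C.1) remains small.

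The target hazards under $\theta$ and $\tilde\theta$ are bounded above and away from zero on $[0,1]$. A labelled subject therefore contributes a divergence bounded by a constant times

$$\mathrm{KL}(Q,\tilde Q)+\varepsilon_\beta^2+\int_0^1(\Lambda'-\tilde\Lambda')^2\,dt .$$

In Alternatives 1–4, the $n_3$ subjects contribute $O(n_3\sigma^2/h)=O(c^3)$ in total. In Alternative 5 they contribute $O(c^2n_3/n_1)$. This proves the lower bounds.

**The minimax rate.** For $n_2\ge n_1$ we have $r_\beta\asymp n_1^{-1/2}+\min(bA,bD,bB_*)$. The decreasing function $bA$ meets the increasing functions $bB$, $b^{1/2}(n_1n_3)^{-1/4}$ and $bD$ at heights

$$n_1^{-(2s+1)/(4s+4)},\qquad n_1^{-1/3}n_3^{-1/6},\qquad(n_1n_3)^{-1/4},$$

each at some $b\le1$. The supremum of $r_\beta$ is of the order of the smallest height. The third is at least the second because $n_3\le n_1$. The argument of Corollary 3.1 completes the proof. ∎
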